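\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand*{\E}{\mathbb{E}}
\newcommand*{\size}{\mathit{size}}
\newcommand*{\err}{\mathrm{err}}
\newcommand*{\adv}{\mathrm{adv}}
\newcommand*{\occ}{\mathrm{occ}}
\newcommand*{\Inf}{\mathrm{Inf}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Boolean Formulas with Subpolynomial Repetition\\ Have the Read-Once Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study what a Boolean formula over $\neg,\land,\lor$ gains by mentioning an attribute more than once. Formulas without repetition are governed by the exponent $\alpha=\log_{\sqrt5-1}2\approx3.27$, and the classical proofs of this rely on the independence of subformulas. We prove that the same exponent governs formulas with any subpolynomial amount of repetition. For each $\varepsilon>0$ there is a $\beta$ such that a formula of length $\ell$ in which no attribute occurs more than $r$ times has average sensitivity at most $(2r)^\beta\ell^{1/\alpha+\varepsilon}$, and its Fourier spectrum decays exponentially beyond this degree. The exponent $1/\alpha$ is optimal, and a polynomial dependence on $r$ is necessary. For formulas with subpolynomial repetition, we deduce that the shrinkage exponent is $\alpha$, which is the value conjectured for all monotone formulas. For the same class we determine, up to subpolynomial factors, the best advantage over guessing at each length on symmetric naive Bayes data. In particular, when each attribute has correlation $\gamma$ with the target, the shortest accurate explanations in the class have length $\gamma^{-\alpha+o(1)}$, although a vote over $O(\gamma^{-2})$ attributes is accurate.
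\end{abstract}

\section{Introduction}

In this article we ask what a Boolean formula gains by mentioning the same attribute several times. The setting is that of Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{source}. Data points are described by Boolean attributes $p_1,\dots,p_k$, and a target attribute $q$ is explained by the most accurate formula of a given length. Their search permits repetition, yet all three explanations that they select for their data sets are \emph{read-once}: no attribute occurs twice. Among the methods that they compare against is the naive Bayes classifier, which adds up many small pieces of evidence. This raises two questions. How long must a formula be to collect evidence of this kind, and does repetition make it shorter?

For read-once formulas the first question has a classical answer. Suppose that the attributes are independent given $q$ and that each has a small correlation $\gamma$ with $q$. A majority vote over $O(\gamma^{-2})$ attributes predicts $q$ well. A read-once formula needs length of order $\gamma^{-\alpha}$, where
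\[
\alpha=\log_{\sqrt5-1}2\approx3.27 .
\]
The construction is due to Valiant \cite{valiant} and the lower bound to Boppana \cite{boppana}; see also \cite{dzamp}. The number $\alpha$ also determines the average sensitivity of read-once formulas, the concentration of their Fourier spectrum, and the rate at which they shrink when attributes are fixed at random. These results depend on the two arguments of each connective being independent. Independence is lost as soon as attributes may occur twice, and for unrestricted formulas the last three quantities are governed by the exponent $2$ instead.

Our main contribution is that \emph{the exponent $\alpha$ does not change until the amount of repetition becomes polynomial}. Call a formula \emph{read-$r$} if no attribute occurs in it more than $r$ times. We prove that for each $\varepsilon>0$ there is a $\beta$ such that every read-$r$ formula of length $\ell$ has average sensitivity at most
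\[
(2r)^\beta\,\ell^{1/\alpha+\varepsilon},\qquad\text{where }1/\alpha\approx0.306 .
\]
Nothing is assumed about depth, shape or negations. We in fact bound all moments of the Fourier spectrum. The exponents of $\ell$ and of the order of the moment are optimal up to $\varepsilon$, and the dependence on $r$ has to be at least polynomial.

We draw three consequences, each for formulas with subpolynomial repetition. First, their shrinkage exponent is $\alpha$. Second, on symmetric naive Bayes data with correlations $\frac12\ge\gamma_1\ge\gamma_2\ge\dots\ge0$, their best advantage over guessing at length $\ell$ is
\[
\min\{1,(\gamma_1^\alpha+\dots+\gamma_\ell^\alpha)^{1/\alpha}\}
\]
up to a factor $\ell^{o(1)}$. A read-once formula attains this, so on such data subpolynomial repetition brings at most a subpolynomial gain. Third, their least error as explanations of the majority vote of $k$ uniform attributes is $\frac12-k^{1/\alpha-1/2+o(1)}$, whatever their length.

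The proof does not try to control the correlations between subformulas. It cuts the formula into blocks of constant size and distinguishes two kinds of attributes. An attribute that rarely repeats inside a block can be handled by the read-once theory, one block at a time. An attribute that often repeats inside a block can be isolated, after which its repetitions merge. This loses a constant factor in the bound, but it also lowers $r$ by a constant factor, so the total loss is polynomial in $r$.

Turning to earlier work, the shrinkage exponent of general formulas is $2$ by results of H{\aa}stad \cite{hastad} and Tal \cite{tal}, and Khrapchenko's method \cite{khrapchenko} bounds their average sensitivity by $\sqrt\ell$. Paterson and Zwick \cite{pz} showed that the shrinkage exponent of read-once formulas is at most $\alpha$. H{\aa}stad, Razborov and Yao \cite{hry} proved that it equals $\alpha$, and Dubiner and Zwick \cite{dz} obtained the sharp form that we use. It is a longstanding conjecture that all monotone formulas have shrinkage exponent $\alpha$; see \cite{rossman}. We confirm it for subpolynomial repetition, where monotonicity turns out to be unnecessary, but we do not settle it in general. Fourier concentration and average sensitivity of read-once and of general formulas were treated by Impagliazzo and Kabanets \cite{ik} and Tal \cite{tal}. Read-$r$ formulas have been studied in connection with the sensitivity conjecture \cite{bltv}, where the aim is a lower bound on maximum sensitivity. We know of no published upper bound with the exponent $\alpha$ for formulas of unrestricted depth, even for $r=2$.

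Several of our tools are borrowed. Cutting a formula into blocks in order to analyze shrinkage is done in \cite{imz,tal}. The relation between restrictions and the spectrum goes back to \cite{lmn}, and our passage from the spectrum to shrinkage is that of \cite{tal}. Lowering the number of occurrences of each variable by keeping only a subset of the variables is in the spirit of Fischer, Meyer and Paterson \cite{fmp}.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:main} presents the main theorem and the result on shrinkage. Sections \ref{sec:bayes} and \ref{sec:vote} apply the main theorem to explanations of data and of a classifier. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

Formulas are built from the attributes in $\tau=\{p_1,\dots,p_k\}$ using $\neg$ and the binary connectives $\land$ and $\lor$. As in \cite{source}, the \textbf{length} $\size(\varphi)$ counts all occurrences of attributes and connectives. We write $\occ_\varphi(p)$ for the number of occurrences of $p$ in $\varphi$, and $L(\varphi)=\sum_p\occ_\varphi(p)$. Thus $L(\varphi)\le\size(\varphi)$. For a real number $r\ge1$, the formula $\varphi$ is \textbf{read-$r$} if $\occ_\varphi(p)\le r$ for all $p$. It is \textbf{monotone} if it has no negations. We let $L^*(\varphi)$ be the least value of $L$ among formulas equivalent to $\varphi$.

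It is convenient to allow the constants $\top$ and $\bot$, which do not count towards $L$. They can be removed from a nonconstant formula without adding any symbols. Pushing negations down to the attributes does not change $\occ_\varphi$, and in the proofs we assume that this has been done.

We identify $\varphi$ with a function $\{-1,1\}^k\to\{-1,1\}$, where $1$ means true, and write its Fourier expansion as $\sum_{S\subseteq\tau}\widehat\varphi(S)\prod_{p_i\in S}x_i$. See \cite{odonnell} for the standard facts that we use. The \textbf{spectral sample} $S_\varphi$ is the random set with $\Pr(S_\varphi=S)=\widehat\varphi(S)^2$. It contains only attributes that occur in $\varphi$. For an integer $d\ge1$, put
\[
D_d(\varphi)=\bigl(\E|S_\varphi|^d\bigr)^{1/d}.
\]
The \textbf{influence} $\Inf_i(\varphi)$ is the probability that flipping $p_i$ changes the value of $\varphi$ at a uniformly random point. The \textbf{average sensitivity} is $I(\varphi)=\sum_i\Inf_i(\varphi)$, and it equals $D_1(\varphi)$.

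A \textbf{restriction} $\rho$ fixes some attributes and leaves the others \textbf{live}. The resulting formula is $\varphi|_\rho$. A \textbf{$\lambda$-random restriction} treats the attributes independently, leaving each live with probability $\lambda$ and otherwise giving it a uniformly random value. The only substantial external result behind our main theorem is the following.

\begin{theorem}[Dubiner and Zwick \cite{dz}]\label{thm:dz}
There is a constant $C_0$ such that if $\varphi$ is read-once with $L(\varphi)\le m$ and $\rho$ is $\lambda$-random, then the expected number of attributes on which $\varphi|_\rho$ depends is at most $C_0(\lambda^\alpha m+\lambda m^{1/\alpha})$.
\end{theorem}

Finally, let $\mu$ be a distribution of the attributes together with a target $q$. The \textbf{error} of $\varphi$ is the probability $\err_\mu(\varphi)$ that $\varphi$ and $q$ disagree, and its \textbf{advantage} is $\adv_\mu(\varphi)=1-2\,\err_\mu(\varphi)$. The letters $c$ and $C$ without subscripts denote positive absolute constants that may change from one use to the next.

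\section{Formulas with repeated attributes}\label{sec:main}

We start with two examples that limit what can be proved. Both are standard constructions, and they are verified in the Appendix.

\begin{proposition}\label{prop:examples}
For all integers $1\le d\le L$ there is a monotone read-once formula $\varphi$ with $L(\varphi)\le L$ and $D_d(\varphi)\ge c\,d^{1-1/\alpha}L^{1/\alpha}$. For every power of two $r$ there is a read-$r$ formula $\psi$ with $L(\psi)=r^2$ and $I(\psi)=r$.
\end{proposition}

The second example has $I(\psi)=r^{1-2/\alpha}L(\psi)^{1/\alpha}$, so repetition can gain a power of $r$. Our main theorem says that, up to an arbitrarily small change in the exponent, it cannot gain more than a power of $r$.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,\frac12]$ there is a $\beta=2^{O(1/\varepsilon)}$ such that the following holds with $\theta=1/\alpha+\varepsilon$. For all $r\ge1$, all read-$r$ formulas $\varphi$ and all integers $d\ge1$,
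\[
D_d(\varphi)\le(2r)^\beta\,d^{1-\theta}L(\varphi)^\theta .
\]
In particular, $I(\varphi)\le(2r)^\beta L(\varphi)^{1/\alpha+\varepsilon}$.
\end{theorem}

The proof has three steps. First we cut $\varphi$ into $O(L/m)$ blocks with at most $m$ attribute occurrences each, where $L=L(\varphi)$ and $m$ depends only on $\varepsilon$. An attribute is \emph{clustered} if the number of blocks containing it is noticeably smaller than its number of occurrences, and \emph{spread} otherwise. The two kinds can be treated separately.

Next we consider the spread attributes. Almost all blocks are read-once in these, so a random restriction with $\lambda=m^{-1/\alpha}$ leaves $O(L/m)$ occurrences. The restriction loses a factor $m^{1/\alpha}$ in the estimate, and the smaller formula gains a factor of order $m^\theta$, which is larger.

Finally, of the clustered attributes we keep a subset so sparse that few blocks contain two of its members. A block with only one live attribute can be rewritten so that this attribute occurs at most once. This lowers $r$ by a constant factor, which pays for the loss if $\beta$ is large.

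Theorem \ref{thm:main} gives exponential tails. Put $K=(2r)^\beta L(\varphi)^\theta$ and apply Markov's inequality to $|S_\varphi|^d$ with $d=\lfloor(u/(eK))^{1/(1-\theta)}\rfloor$. For every $u>0$ this yields
\[
\sum_{|S|\ge u}\widehat\varphi(S)^2\le e\cdot\exp\Bigl(-\bigl(u/(eK)\bigr)^{1/(1-\theta)}\Bigr).
\]
The theorem also says something about an arbitrary formula. Fixing at random the attributes that occur more than $r$ times, we see that the other attributes have total influence at most $K$. Any greater average sensitivity must come from attributes that occur more than $r$ times.

Applying the theorem to the blocks of a formula, as in \cite{tal}, we obtain the following result on shrinkage.

\begin{theorem}\label{thm:shrinkage}
For every $\varepsilon>0$ there is a $\beta$ such that for all read-$r$ formulas $\varphi$ and all $\lambda\in(0,1]$, a $\lambda$-random restriction $\rho$ satisfies
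\[
\E\,L^*(\varphi|_\rho)\le(2r)^\beta\lambda^{\alpha-\varepsilon}L(\varphi)+1 .
\]
If $\varphi$ is monotone, this also holds with $L^*$ defined through monotone formulas only.
\end{theorem}

For $r=\lambda^{-o(1)}$ the factor in front of $L(\varphi)$ can thus be taken to be $\lambda^{\alpha-o(1)}$. The exponent cannot exceed $\alpha$ even for $r=1$ \cite{pz,dz}. In particular, the shrinkage exponent of read-$r$ formulas is exactly $\alpha$ for every fixed $r$.

\section{Errors on naive Bayes data}\label{sec:bayes}

We now return to explanations. Let $\frac12\ge\gamma_1\ge\dots\ge\gamma_k\ge0$. In the \textbf{symmetric naive Bayes distribution} $\mu$ with these correlations, the target $q$ is a fair coin. Given $q$, the attributes are independent, and $p_i$ agrees with $q$ with probability $(1+\gamma_i)/2$. For an integer $\ell\ge1$, define
\[
N_\ell=\min\Bigl\{1,\Bigl(\sum_{i\le\min\{\ell,k\}}\gamma_i^\alpha\Bigr)^{1/\alpha}\Bigr\}.
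\]
The next theorem shows that $N_\ell$ measures the evidence that a formula of length $\ell$ with little repetition can collect.

\begin{theorem}\label{thm:bayes}
For every $\varepsilon>0$ there is a $\beta$ such that the following hold for all symmetric naive Bayes distributions $\mu$ and all $\ell,r\ge1$.
\begin{enumerate}
\item Every read-$r$ formula $\varphi$ with at most $\ell$ distinct attributes, and hence every one of length at most $\ell$, has $\adv_\mu(\varphi)\le(2r)^\beta\ell^\varepsilon N_\ell$.
\item Some monotone read-once formula $\psi$ of length at most $\ell$ has $\adv_\mu(\psi)\ge c\,N_\ell/(1+\ln\ell)^{1/\alpha}$.
\end{enumerate}
\end{theorem}

For the first claim, we move continuously from the distribution of the attributes given $\neg q$ to their distribution given $q$. The rate at which the probability of $\varphi$ changes is bounded by a weighted sum of influences, to which Theorem \ref{thm:main} applies. The second claim uses Valiant's formula on a suitable number of the best attributes. When all correlations are equal, the result takes a simple form.

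\begin{corollary}\label{cor:equal}
Fix $\delta\in(0,\frac12)$. Suppose that arbitrarily many attributes are available and that all have correlation $\gamma$. If $\gamma\to0$ and $1\le r=\gamma^{-o(1)}$, then the least length of a read-$r$ formula with error at most $\delta$ is $\gamma^{-\alpha+o(1)}$.
\end{corollary}

Valiant's construction therefore has the optimal exponent among all formulas with subpolynomial repetition. As an example of the effect on accuracy, take $k$ attributes with $\gamma=k^{-0.4}$. The error of the majority vote tends to $0$, since $\gamma\sqrt k\to\infty$. For $r=k^{o(1)}$, every read-$r$ formula has advantage at most $k^{1/\alpha-0.4+o(1)}$, so the best error in this class tends to $\frac12$. These are true errors, so a larger sample or a better search procedure would not reduce them.

\section{Explaining a majority vote}\label{sec:vote}

In \cite{source}, the complete behaviour of a classifier is explained by taking its decision as the target and giving all inputs the same weight. We can determine how well this works for the majority vote, which is the naive Bayes classifier for equal correlations.

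\begin{theorem}\label{thm:vote}
Let $k$ be odd, let the attributes be uniformly distributed, and let $q$ be their majority. If $k\to\infty$ and $1\le r=k^{o(1)}$, then the least error of a read-$r$ formula, with no bound on its length, is
\[
\tfrac12-k^{1/\alpha-1/2+o(1)} .
\]
This value is attained, up to the $o(1)$ term, by a monotone read-once formula.
\end{theorem}

Here $1/\alpha-1/2\approx-0.194$. The proof shows that every formula has advantage $O(I(\varphi)/\sqrt k)$. Hence any explanation of the vote with error at most $0.49$ must mention some attribute at least $k^c$ times once $k$ is large. Polynomial repetition is also sufficient, since majority has formulas of polynomial length \cite{valiant}.

\section{Conclusion}

We have shown that the exponent $\alpha$ of read-once formulas persists under all subpolynomial repetition. This holds for average sensitivity, for the Fourier spectrum and for shrinkage. It also determines how accurately such formulas can explain symmetric naive Bayes data and a majority vote. The results are asymptotic and the constants are large, so they give no numerical information about formulas as short as those found in \cite{source}.

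Two questions are left open. Our $\beta$ grows as $\varepsilon\to0$, whereas Proposition \ref{prop:examples} leaves room for the bound $I(\varphi)=O(r^{1-2/\alpha}L(\varphi)^{1/\alpha})$. We also do not know whether polynomial repetition can lower the exponent $\alpha$ in Corollary \ref{cor:equal} or, for monotone formulas, in Theorem \ref{thm:shrinkage}.

\newpage
\section{Appendix}

\subsection{Lemmas for Theorem \ref{thm:main}}

A \textbf{block} is a formula $B[z]$ over the attributes and an extra symbol $z$, its \textbf{hole}, which occurs at most once and is not negated. The hole does not count towards $L(B)$.

\begin{lemma}\label{lem:blocks}
Let $m\ge2$ be real and $L=L(\varphi)\ge m$. Then $\varphi$ can be assembled from at most $6L/m$ blocks, each with $L(B)\le m$ and each used exactly once, by means of $\land$, $\lor$ and substitution into holes.
\end{lemma}

\begin{proof}
Call a node of the syntax tree big if its subformula has more than $m/2$ attribute occurrences. The big nodes form a subtree that contains the root. Suppose that $a$ of them have no big child. The subformula at each of these has at most $m$ occurrences, and we make it a block without a hole. Exactly $a-1$ big nodes have two big children, and these remain as connectives between blocks.

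The other big nodes form at most $2a-1$ maximal paths. Every node on such a path has one side formula, with at most $m/2$ occurrences. Walk down each path and close a segment as soon as its side formulas have more than $m/2$ occurrences in total. The total is then at most $m$. Every segment, together with its side formulas, becomes a block whose hole replaces the big child of its last node. We treat a final unclosed segment in the same way.

Suppose that there are $b$ closed segments. These and the $a$ blocks without a hole are disjoint, and each has more than $m/2$ occurrences. Thus $a+b\le2L/m$, and the number of blocks is at most $3a+b\le6L/m$.
\end{proof}

If we replace the blocks by equivalent blocks, we get an equivalent formula. Since no hole is duplicated, an attribute occurs in the new formula at most as often as it does in all the new blocks together. We use two kinds of replacement.

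\begin{lemma}\label{lem:simplify}
Let $B[z]$ be a block, possibly with constants.
\begin{enumerate}
\item If $B$ contains no attribute other than $p$, then it is equivalent to a block that contains no attribute other than $p$ and contains $p$ at most once.
\item If $B$ is read-once, then it is equivalent to a read-once block that contains only attributes on which $B[\bot]$ or $B[\top]$ depends.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case, $B$ is equivalent to $\bot$, $z$ or $\top$ for each value of $p$, because it is monotone in $z$. The nine combinations are expressed by $\bot$, $\top$, $z$, $l$, $l\land z$ and $l\lor z$, where $l\in\{p,\neg p\}$.

In the second case, remove the constants. What remains is either a constant or a read-once formula without constants, and the latter depends on all its symbols. If $B[z]$ depends on an attribute, then so does $B[\bot]$ or $B[\top]$.
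\end{proof}

The next lemma relates the spectral sample to restrictions. The events $p\in R$ in it need not be independent.

\begin{lemma}\label{lem:restrict}
Let $U\subseteq\tau$, and let $R$ be a random set of attributes with $\Pr(p\in R)\ge\eta$ for all $p\in U$. Given $R$, let $\rho$ leave $R$ live and give independent uniform values to all other attributes. Then
\[
\eta^d\,\E|S_\varphi\cap U|^d\le\E_\rho\,D_d(\varphi|_\rho)^d .
\]
\end{lemma}

\begin{proof}
Fix $R$ and $T\subseteq R$. Parseval's identity in the attributes outside $R$ gives
\[
\E_\rho\,\widehat{\varphi|_\rho}(T)^2=\sum_{S:\,S\cap R=T}\widehat\varphi(S)^2 .
\]
So the right-hand side of the claim equals $\E|S_\varphi\cap R|^d$, where $S_\varphi$ and $R$ are independent. For a fixed set $S$ we have $\E_R|S\cap R|\ge\eta|S\cap U|$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

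\begin{proof}
Put $C_1=24C_0+2$, and define
\[
m=\lceil(4C_1)^{1/\varepsilon}\rceil,\qquad
\kappa=m^{-2},\qquad
\beta=\lceil2m^2\ln(32m^3)\rceil .
\]
Then $\beta=2^{O(1/\varepsilon)}$, we have $\theta<1$, and
\begin{equation}\label{eq:constants}
C_1m^{-\varepsilon}\le\tfrac14,\qquad
8m^3(1-\kappa/2)^\beta\le\tfrac14,\qquad
2^\beta\ge m^3 .
\end{equation}
Fix $d$ and the vocabulary $\tau$, and write $G(r,L)=(2r)^\beta d^{1-\theta}L^\theta$. Let $\Lambda$ be the supremum of $D_d(\psi)/G(r,L(\psi))$ over all real $r\ge1$ and all read-$r$ formulas $\psi$ over $\tau$ with $L(\psi)\ge1$. It is finite, since the numerator is at most $k$ and the denominator is at least $1$. Thus
\begin{equation}\label{eq:sup}
D_d(\psi)\le\Lambda\,G(r,L(\psi))
\end{equation}
for every read-$r$ formula $\psi$, including those with $L(\psi)=0$. We will show that $\Lambda\le\max\{1,\Lambda/2\}$. This implies $\Lambda\le1$, which is the theorem.

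Let $\varphi$ be read-$r$ and $L=L(\varphi)\ge1$. If $L<dm^3r$, then
\[
D_d(\varphi)\le L\le(dm^3r)^{1-\theta}L^\theta\le G(r,L).
\]
So assume that $L\ge dm^3r$, and cut $\varphi$ into blocks by Lemma \ref{lem:blocks}. For an attribute $p$ that occurs in $\varphi$, write $\occ(p)=\occ_\varphi(p)$, and let $b(p)$ be the number of blocks containing $p$. Call $p$ \textbf{clustered} if $b(p)\le(1-\kappa)\occ(p)$, and \textbf{spread} otherwise. Let $U$ be the set of clustered attributes and $V$ the set of spread ones. By Minkowski's inequality,
\begin{equation}\label{eq:split}
D_d(\varphi)\le\bigl(\E|S_\varphi\cap U|^d\bigr)^{1/d}+\bigl(\E|S_\varphi\cap V|^d\bigr)^{1/d}.
\end{equation}
It suffices to bound each term by $\frac14\Lambda\,G(r,L)$.

\medskip
\noindent\textbf{Spread attributes.}
Let $\rho$ leave each attribute of $V$ live independently with probability $\lambda=m^{-1/\alpha}$, and let it fix all remaining attributes independently and uniformly.

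Call a block plain if no spread attribute occurs in it twice. After the clustered attributes have been fixed, a plain block is read-once, and $\rho$ acts on it as a $\lambda$-random restriction. We simplify the restricted block by part 2 of Lemma \ref{lem:simplify}. Theorem \ref{thm:dz}, applied for both values of the hole, shows that the expected number of remaining occurrences is at most
\[
2C_0(\lambda^\alpha m+\lambda m^{1/\alpha})=4C_0 .
\]
Each block that is not plain contributes at least $1$ to the sum
\[
\sum_{p\in V}\bigl(\occ(p)-b(p)\bigr)\le\kappa L .
\]
These blocks therefore contain at most $\kappa Lm=L/m$ occurrences in all. We restrict them without simplifying.

Let $Y_j$ be the number of occurrences left in the $j$th block, and let $Y=\sum_jY_j$. Then $\varphi|_\rho$ is equivalent to a read-$r$ formula with at most $Y$ occurrences, and $\E Y\le(24C_0+1)L/m$.

We also need the $d$th moment of $Y$. The variable $Y_j$ lies in $[0,m]$ and is determined by the action of $\rho$ on the attributes of block $j$. Given indices $j_1,\dots,j_i$, at most $imr$ blocks share an attribute with one of the blocks $j_1,\dots,j_i$. For every other block $j$, the variable $Y_j$ is independent of the product $Y_{j_1}\cdots Y_{j_i}$. Hence
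\[
\E(Y_{j_1}\cdots Y_{j_i}\,Y)\le\E(Y_{j_1}\cdots Y_{j_i})\,(\E Y+im^2r).
\]
Summing over the indices gives $\E Y^{i+1}\le(\E Y^i)(\E Y+im^2r)$. Since $L\ge dm^3r$, we conclude that
\[
(\E Y^d)^{1/d}\le\E Y+dm^2r\le C_1L/m .
\]
Now apply Lemma \ref{lem:restrict}, then \eqref{eq:sup}, and then the inequality $\E Y^{\theta d}\le(\E Y^d)^\theta$. This gives
\begin{align*}
\bigl(\E|S_\varphi\cap V|^d\bigr)^{1/d}
&\le m^{1/\alpha}\,\Lambda\,G(r,C_1L/m)\\
&=C_1^\theta m^{-\varepsilon}\,\Lambda\,G(r,L)\le\tfrac14\Lambda\,G(r,L),
\end{align*}
where the last step uses \eqref{eq:constants}.

\medskip
\noindent\textbf{Clustered attributes.}
We may assume that $U\neq\varnothing$. A clustered attribute occurs at least twice, so $r\ge2$, and $r'=(1-\kappa/2)r$ is at least $1$.

Choose $R_0\subseteq U$ by including each attribute independently with probability $\kappa/(4m)$. For $p\in R_0$, let $Z_p$ be the number of occurrences of $p$ in blocks that contain another member of $R_0$. A block has at most $m$ attributes, so
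\[
\E(Z_p\mid p\in R_0)\le\kappa\,\occ(p)/4 .
\]
Let $R=\{p\in R_0: Z_p\le\kappa\,\occ(p)/2\}$. By Markov's inequality, every $p\in U$ satisfies
\[
\Pr(p\in R)\ge\frac12\cdot\frac{\kappa}{4m}=\frac1{8m^3}.
\]
Let $\rho$ leave $R$ live and fix all other attributes independently and uniformly. Apply part 1 of Lemma \ref{lem:simplify} to every restricted block with exactly one live attribute. Afterwards, an attribute $p\in R$ occurs at most
\[
b(p)+Z_p\le(1-\kappa)\occ(p)+\kappa\,\occ(p)/2=(1-\kappa/2)\occ(p)
\]
times. So for every outcome of $\rho$, the formula $\varphi|_\rho$ is equivalent to a read-$r'$ formula with at most $L$ occurrences. Lemma \ref{lem:restrict}, \eqref{eq:sup} and \eqref{eq:constants} give
\begin{align*}
\bigl(\E|S_\varphi\cap U|^d\bigr)^{1/d}
&\le8m^3\,\Lambda\,G(r',L)\\
&=8m^3(1-\kappa/2)^\beta\,\Lambda\,G(r,L)\le\tfrac14\Lambda\,G(r,L).
\end{align*}
By \eqref{eq:split} we have $D_d(\varphi)\le\frac12\Lambda\,G(r,L)$, as required.
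\end{proof}

\subsection{Proof of Theorem \ref{thm:shrinkage}}

\begin{proof}
We follow Tal \cite{tal}, using Theorem \ref{thm:main} as the bound on the spectrum.

First consider a Boolean function of Fourier degree $d\ge1$. Its Fourier coefficients are integer multiples of $2^{1-d}$ \cite{odonnell}. So it has at most $4^{d-1}$ nonzero coefficients, and its spectral sample has size $d$ with probability at least $4^{-d}$. Written as a $0/1$-valued multilinear polynomial in $0/1$ variables, the function has integer coefficients and at most $8^d$ monomials. Reducing modulo $2$, we see that it is the exclusive or of at most $8^d$ conjunctions, each with at most $d$ attributes. A balanced formula for the exclusive or of $8^d$ arguments uses each argument $8^d$ times. Thus the function has a formula with at most $d\,64^d\le128^d$ occurrences. If the function is monotone, each of its minimal true sets is a monomial of the polynomial, so its monotone disjunctive normal form meets the same bound.

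Take $\theta$ and $\beta_0$ from Theorem \ref{thm:main}, with $1/\theta\ge\alpha-\varepsilon$. Define the real number $m$ by
\[
K\lambda=\frac1{1024e},\qquad\text{where }K=(2r)^{\beta_0}m^\theta .
\]
Let $\psi$ be read-$r$ with $L(\psi)\le m$, and let $R$ be the live set of $\rho$. Theorem \ref{thm:main} gives
\[
\Pr(|S_\psi\cap R|=d)\le\lambda^d\,\E\binom{|S_\psi|}{d}\le\frac{(\lambda Kd)^d}{d!}\le(eK\lambda)^d .
\]
As in the proof of Lemma \ref{lem:restrict}, the set $S_\psi\cap R$ is distributed as the spectral sample of $\psi|_\rho$. Hence $\psi|_\rho$ has degree $d$ with probability at most $(4eK\lambda)^d$, and
\begin{equation}\label{eq:smallblock}
\E\,L^*(\psi|_\rho)\le\sum_{d\ge1}(512eK\lambda)^d=1 .
\end{equation}

We claim that $\E\,L^*(\varphi|_\rho)\le1+12L(\varphi)/m$. This is trivial if $m<2$, and it follows from \eqref{eq:smallblock} if $L(\varphi)\le m$. Otherwise, apply Lemma \ref{lem:blocks} and replace each block $B[z]$ that has a hole by the equivalent block $B[\bot]\lor(B[\top]\land z)$. Now apply \eqref{eq:smallblock} to each $B[\bot]$, each $B[\top]$ and each block without a hole. There are at most $12L(\varphi)/m$ such formulas, which proves the claim. If $\varphi$ is monotone, all formulas used here can be taken to be monotone.

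Finally, $12/m=12\,(1024e\,(2r)^{\beta_0}\lambda)^{1/\theta}\le(2r)^\beta\lambda^{\alpha-\varepsilon}$ for a suitable $\beta$ depending only on $\varepsilon$.
\end{proof}

\subsection{Valiant's formula and the proof of Proposition \ref{prop:examples}}

We recall the construction of \cite{valiant} in the form that we need. Let $\omega=(\sqrt5-1)/2$. Start from a single attribute, and $h$ times combine four copies of the current formula, on disjoint attributes, as $(\psi_1\land\psi_2)\lor(\psi_3\land\psi_4)$. This gives a monotone read-once formula over $p_1,\dots,p_{4^h}$. Let $\Theta_h$ be the random formula obtained by replacing each attribute by $\top$ independently with probability $2\omega-1$.

\begin{lemma}\label{lem:valiant}
We have $\E\,I(\Theta_h)=2(1-\omega)\,4^{h/\alpha}$. Moreover, let $0<\gamma\le1$ and let the attributes be independent. If each is true with probability at least $(1+\gamma)/2$, then $\Theta_h$ is true with probability at least $\omega+c\min\{1,4^{h/\alpha}\gamma\}$. If each is true with probability at most $(1-\gamma)/2$, then $\Theta_h$ is true with probability at most $\omega-c\min\{1,4^{h/\alpha}\gamma\}$.
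\end{lemma}

\begin{proof}
Let $F(y)=2y^2-y^4$, and write $F^h$ for its $h$th iterate. If every attribute is true with probability $(1+u)/2$, then $\Theta_h$ is true with probability $F^h(\omega+(1-\omega)u)$. We have $F(\omega)=\omega$ and $F'(\omega)=(\sqrt5-1)^2=4^{1/\alpha}=:a$. The average sensitivity of a monotone function is the derivative, at $\frac12$, of its probability of being true with respect to the common probability of the attributes. This gives the first claim.

The polynomial $Q(y)=(F(y)-\omega)/(y-\omega)$ is positive on $[0,1]$, and $Q(\omega)=a$. So $1/Q(y)\le1/a+C|y-\omega|$ on $[0,1]$. For $y\ne\omega$, the iterates of $y$ stay on one side of $\omega$, and their distances $\Delta_i=|F^i(y)-\omega|$ satisfy $1/\Delta_{i+1}\le1/(a\Delta_i)+C$. Therefore
\[
\frac1{\Delta_h}\le\frac1{a^h\Delta_0}+\frac{Ca}{a-1}.
\]
Taking $y=\omega\pm(1-\omega)\gamma$ and using the monotonicity of $\Theta_h$, we get the other two claims.
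\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
By Lemma \ref{lem:valiant}, there is a monotone read-once formula $\chi$ with at most $L/d$ attributes and $I(\chi)\ge c(L/d)^{1/\alpha}$. Let $\varphi$ be the conjunction of $d$ copies of $\chi$ on disjoint attributes, and let $g=(1+\chi)/2$. If a nonempty set $S$ meets the copies in $S_1,\dots,S_d$, then $\widehat\varphi(S)=2\prod_i\widehat g(S_i)$. Also $|S|^d\ge d^d\prod_i|S_i|$, by the inequality of arithmetic and geometric means. Hence
\[
D_d(\varphi)^d\ge d^d\Bigl(\sum_T|T|\,\widehat g(T)^2\Bigr)^d=\bigl(d\,I(\chi)/4\bigr)^d ,
\]
which is the first claim. For the second, take the balanced formula for the parity of $r$ attributes. Each attribute occurs $r$ times and has influence $1$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:bayes} and Corollary \ref{cor:equal}}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
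We may assume that $\varepsilon\le\frac12$. Let $\theta=1/\alpha+\varepsilon$, and let $\beta_0$ be given by Theorem \ref{thm:main}. Write $N=(\sum_{i\le\min\{\ell,k\}}\gamma_i^\alpha)^{1/\alpha}$, so that $N_\ell=\min\{1,N\}$.

For $u\in[-1,1]$, let $P_u$ be the product distribution in which $p_i$ is true with probability $(1+u\gamma_i)/2$. Let $\Inf_i^u$ be the probability under $P_u$ that flipping $p_i$ changes $\varphi$. The derivative of $P_u(\varphi)$ with respect to $u$ has absolute value at most $\frac12\sum_i\gamma_i\Inf_i^u$. Therefore
\begin{equation}\label{eq:path}
\adv_\mu(\varphi)=P_1(\varphi)-P_{-1}(\varphi)\le\max_u\sum_i\gamma_i\Inf_i^u .
\end{equation}

Fix $u$ and a set $J$ of indices, and define a random restriction $\rho$ that treats the attributes independently as follows. For $i\notin J$, fix $p_i$ according to $P_u$. For $i\in J$, with probability $|u|\gamma_i$ fix $p_i$ to true if $u>0$ and to false otherwise, and with the remaining probability leave it live. Giving uniform values to the live attributes produces the distribution $P_u$. Thus $\E\,I(\varphi|_\rho)=\sum_{i\in J}(1-|u|\gamma_i)\Inf_i^u$. Since $\gamma_i\le\frac12$ and $L(\varphi|_\rho)\le r|J|$, Theorem \ref{thm:main} gives
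\begin{equation}\label{eq:subset}
\sum_{i\in J}\Inf_i^u\le2(2r)^{\beta_0}(r|J|)^\theta\le(2r)^{\beta_0+1}|J|^\theta .
\end{equation}

Let $i_1<\dots<i_n$ be the indices of the attributes of $\varphi$, so that $n\le\min\{\ell,k\}$. Then $\gamma_{i_j}\le\gamma_j\le Nj^{-1/\alpha}$. Apply \eqref{eq:subset} to each set $\{i_j:2^s\le j<2^{s+1},\ j\le n\}$, which has at most $2^s$ elements. By \eqref{eq:path},
\[
\adv_\mu(\varphi)\le(2r)^{\beta_0+1}N\sum_{s\ge0:\,2^s\le\ell}2^{s\varepsilon}
\le\frac{(2r)^{\beta_0+1}}{1-2^{-\varepsilon}}\,\ell^\varepsilon N .
\]
The constant can be absorbed into the exponent of $2r$. As the advantage is also at most $1$, the first claim follows.

The second claim is trivial if $N=0$. Otherwise, since $\sum_{j\le\ell}1/j\le1+\ln\ell$, some $j\le\min\{\ell,k\}$ satisfies $j^{1/\alpha}\gamma_j\ge N/(1+\ln\ell)^{1/\alpha}$. Take the largest $h\ge0$ with $4^h\le(j+1)/2$. Then $j/8<4^h\le j$, and all attributes of $\Theta_h$ have correlation at least $\gamma_j$. By Lemma \ref{lem:valiant}, some outcome of $\Theta_h$ has advantage at least $c\min\{1,j^{1/\alpha}\gamma_j\}$. This outcome is not constant. Removing its constants gives a monotone read-once formula of length at most $2\cdot4^h-1\le\ell$.
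\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equal}]
By Theorem \ref{thm:bayes}, a read-$r$ formula of length $\ell$ and error at most $\delta$ satisfies $1-2\delta\le(2r)^\beta\ell^{1/\alpha+\varepsilon}\gamma$. This holds for every fixed $\varepsilon>0$, and $(2r)^\beta=\gamma^{-o(1)}$. Hence $\ell\ge\gamma^{-\alpha+o(1)}$.

The upper bound is Valiant's. Take the least $h$ with $4^{h/\alpha}\gamma\ge1$. By Lemma \ref{lem:valiant}, the formula $\Theta_h$ is true with probability at least $\omega+c$ given $q$, and with probability at most $\omega-c$ given $\neg q$. Each further level applies $F$ to these probabilities. Since $F(y)-y=y(1-y)(y^2+y-1)$, a number of levels depending only on $\delta$ brings them above $1-\delta$ and below $\delta$, respectively. Some outcome of the resulting formula has error at most $\delta$ and length $O_\delta(\gamma^{-\alpha})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:vote}}

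\begin{proof}
Let $k\ge3$, and let $g:\{-1,1\}^k\to\{-1,1\}$ be the majority function. Then $\E g=0$, and the advantage of $\varphi$ is $\E(\varphi g)$. Write $\partial_if$ for half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. Let $T_\sigma$ be the noise operator, which averages a function over independent flips of the coordinates, each with probability $(1-\sigma)/2$. Comparing Fourier expansions, we have
\[
\E(\varphi g)=\int_0^1\sum_{S\ne\varnothing}|S|\sigma^{|S|-1}\widehat\varphi(S)\widehat g(S)\,d\sigma
=\int_0^1\sum_i\E\bigl(\partial_i\varphi\cdot T_\sigma\partial_ig\bigr)\,d\sigma .
\]
The function $\partial_ig$ is the indicator of the event $\sum_{j\ne i}x_j=0$. So $T_\sigma\partial_ig(x)$ is a point probability of a sum of $k-1$ independent signs, each of variance $1-\sigma^2$. By the standard bound for sums of independent Bernoulli variables, it is at most $C/\sqrt{k(1-\sigma^2)}$. Since $\E|\partial_i\varphi|=\Inf_i(\varphi)$ and $(1-\sigma^2)^{-1/2}$ is integrable on $[0,1]$, we get
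\[
|\E(\varphi g)|\le C\,I(\varphi)/\sqrt k .
\]
A read-$r$ formula has $L(\varphi)\le rk$. For $r=k^{o(1)}$, Theorem \ref{thm:main} therefore bounds the advantage by $k^{1/\alpha-1/2+o(1)}$.

For the other direction we use Talagrand's inequality \cite{talagrand}. It states that monotone Boolean functions $f$ and $g$ satisfy
\[
\E(fg)-\E f\,\E g\ge\frac{c\,w}{\ln(e/w)},\qquad\text{where }w=\sum_i\Inf_i(f)\Inf_i(g).
\]
By Lemma \ref{lem:valiant}, there is a monotone read-once formula $f$ on at most $k$ attributes with $I(f)\ge c\,k^{1/\alpha}$. Every attribute has influence at least $c/\sqrt k$ on the majority function. Hence $w\ge c\,k^{1/\alpha-1/2}$, and $f$ has advantage at least $c\,k^{1/\alpha-1/2}/\ln k$.
\end{proof}

\end{document}
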